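# A SQUARE-ROOT LAW FOR FORWARD IMPROVEMENT ITERATION WITH FINITE HORIZON

Claude

*Autonomous unpublished manuscript*

**Abstract**

Forward improvement iteration may need $N$ steps to solve a Markovian stopping problem with horizon $N$. We show that about $\sqrt N$ steps give an accurate solution if the chain is homogeneous and reversible and the bounded pay-off does not depend on time. More generally, the expected one-step gain may be nonincreasing in time. The $L^2$-error after $k$ steps is then at most $5\exp(-k^2/4N)$ times an a priori bound for the initial error. The exponent is sharp up to a factor of 2, and neither reversibility nor monotonicity in time can be omitted. A change of measure extends the result to chains which are close to reversible ones. For bounded Bermudan pay-offs in a nondegenerate Black–Scholes model of fixed dimension, uniform accuracy $\varepsilon$ is reached after $O(\sqrt{N\log(N/\varepsilon)})$ steps. The proof rests on a bound for the number of records of a time-dependent function along a reversible chain.

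*Keywords:* Optimal stopping; policy iteration; reversible Markov chain; records; American option

*Mathematics Subject Classification:* Primary 60G40; 60J05

## 1. Introduction

Let $(Z_n)_n$ be a homogeneous Markov chain on a measurable space $(S,\mathcal S)$ with transition kernel $Q$. We allow $Q(z,S)<1$. The missing mass is the probability of killing, after which nothing is paid, so a discount factor may be absorbed into $Q$. Fix a horizon $N\ge1$ and a bounded measurable pay-off $g\colon S\times\{0,\dots,N\}\to\mathbb R$. Let $v(z,n)$ be the optimal expected pay-off when the chain is in $z$ at time $n$ and has to be stopped by time $N$. We write

$$Tf(z,n)=\int f(y,n+1)\,Q(z,dy)\quad\text{for }n<N,\qquad Tf(z,N)=0 .$$

*Forward improvement iteration* (FII) is the version of Howard's (1960) policy iteration developed by Irle (1980), (2006). For the problem at hand it starts from $B^0=S\times\{0,\dots,N\}$. Given $B^k$, it evaluates the expected pay-off $v_k$ of stopping at the first entrance into $B^k$, and sets

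$$B^{k+1}=B^k\setminus\{(z,n)\colon n<N,\ Tv_k(z,n)>g(z,n)\}.$$

Each $v_k$ can be obtained from forward simulations. The price of the method is the number $k$ of steps, which is also the depth to which conditional expectations are nested.

Irle (2006) proved that $v_k$ increases to $v$. With horizon $N$ we have $v_N=v$; see Kolodko and Schoenmakers (2006) for a family of iterations containing this one. This guarantee is no better than the $N$ stages of backward induction. The usual contraction estimate does not help either, because the discount factor of an option with $N$ exercise dates is $1-O(1/N)$. In computations with infinite horizon, on the other hand, small step counts were observed by Irle (2006) and by Christensen *et al.* (2021).

The purpose of this paper is to show that, for the standard finite-horizon models, the correct order is $\sqrt N$, up to a logarithmic factor. We assume that the one-step gain $b=Tg-g$ is nonincreasing in time, as it is for every time-independent pay-off. For a chain which is reversible with respect to a measure $m$, we prove that

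$$\|v(\cdot,0)-v_k(\cdot,0)\|_{L^2(m)}\le 5N\,\|b^+(\cdot,0)\|_{L^2(m)}\,e^{-k^2/4N}.$$

No spectral gap, discounting, smoothness or geometric structure is required. A second theorem allows the chain to be nonreversible, at a cost determined by its $\chi^2$-distance from a reversible one.

The closest earlier results concern stationary problems. Cui *et al.* (2026) and Zhou (2026) study thresholded active-set iterations for regularized PageRank. This amounts to stopping a random walk on an undirected graph, with infinite horizon and discount factor $\alpha$, and they obtain $(1-\alpha)^{-1/2}$ rounds up to logarithms. There the underlying linear system is symmetric. With a finite horizon FII works on the space–time chain, which moves in one direction only, and Example 3 below shows that reversibility in space is not enough. We know of no earlier bound of order $o(N)$ for FII even for the American put. Chen and Goldberg (2018) give a different scheme, valid for all processes with values in $[0,1]$, whose error at nesting depth $k$ is at most $1/(k+1)$. It is better for coarse accuracy, but it needs depth of order $N$ to guarantee an error of $1/N$.

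Our proof labels each point of space–time with the step at which FII removes it. The error after $k$ steps is then carried by paths along which the labels have more than $k$ records. To count these paths we split a path at its maximum. This device goes back to Sparre Andersen (1954); see also Peres (1996). The Gaussian form of the resulting bound recalls the estimates of Carne (1985) and Varopoulos (1985). The new point is the treatment of labels which change with time. A path may then have many maxima, but monotonicity forces them to form a matching, and this turns out to be sufficient.

Section 2 contains the two theorems and their proofs. Section 3 applies them to diffusion models, exact termination, the Monte Carlo form of FII and the American put. Lower bounds are given in Section 4.

## 2. Markovian stopping problems with finite horizon

We write $I(A)$ for the indicator of $A$ and $\mathrm E_z$ for expectation given $Z_0=z$. The expectation of a function of $Z_0,\dots,Z_n$ is always taken over the event that the chain is alive at time $n$. Let

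$$b(z,n)=Tg(z,n)-g(z,n),\qquad 0\le n<N.$$

We shall use the following condition.

**(M)** For every $z$, the function $n\mapsto b(z,n)$ is nonincreasing on $\{0,\dots,N-1\}$.

It holds if $g(z,n)=f(z)$, with or without discounting. If there is no killing, it also holds for $g(z,n)=f(z)-c_n$ with linear or convex costs $c_n$.

The kernel $Q$ is *reversible* with respect to a $\sigma$-finite measure $m$ if $m(dz)Q(z,dy)$ is symmetric in $z$ and $y$. It is then a contraction on $L^2(m)$, whose norm and inner product we denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

**Theorem 1.** *Assume (M), and let $Q$ be reversible with respect to $m$. Then, for every $k\ge0$,*

$$\|v(\cdot,0)-v_k(\cdot,0)\|\le 5N\,\|b^+(\cdot,0)\|\,\exp\Bigl(-\frac{k^2}{4N}\Bigr).\tag{1}$$

*Proof.* There are four parts. Reversibility is not used in the first two.

**(a)** We begin with the structure of the iteration. Let $u=v-g$ and $u_k=v_k-g$, and let $C^k$ be the complement of $B^k$. These functions vanish at time $N$, and $u_0=0$. For $n<N$, Bellman's equation and the Markov property give

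$$u=(b+Tu)^+,\qquad u_k=I(C^k)(b+Tu_k),\qquad C^{k+1}=C^k\cup\{b+Tu_k>0\}.\tag{2}$$

For $k\ge1$, put

$$J^k=C^k\setminus C^{k-1},\qquad d_k=u_k-u_{k-1},\qquad s_k=I(J^k)(b+Tu_{k-1}).$$

Then $s_k>0$ on $J^k$, and $s_1=b^+$. Subtracting two instances of (2), we obtain $d_k=s_k+I(C^k)Td_k$. Hence

$$d_k=G_ks_k,\qquad\text{where }G_k=\sum_{j\ge0}\bigl(I(C^k)T\bigr)^j,\tag{3}$$

and this sum is finite. In particular $d_k\ge s_k\ge0$. So $u_k$ increases with $k$, and

$$C^k=\{u_k>0\},\qquad C^{k+1}=\{b+Tu_k>0\}.\tag{4}$$

For $k\ge1$, a point of $J^{k+1}$ does not belong to $C^k$, so it satisfies $b+Tu_{k-1}\le0$. Therefore

$$s_{k+1}\le I(J^{k+1})\,Td_k .\tag{5}$$

From (2) and (4) we also have $u\ge u_{k+1}\ge(b+Tu_k)^+$, which yields

$$0\le u-u_{k+1}\le T(u-u_k).\tag{6}$$

It follows that $u_N=u$ and $u-u_k=\sum_{r>k}d_r$.

Next we show by induction on $k$ that $u_k(z,n)$ is nonincreasing in $n$. Suppose that this holds for $k$. By (M) and (4), $(z,n+1)\in C^{k+1}$ implies $(z,n)\in C^{k+1}$. We now prove $u_{k+1}(z,n)\ge u_{k+1}(z,n+1)$ by backward induction on $n$. If $(z,n+1)\notin C^{k+1}$, the right-hand side is zero. Otherwise both points lie in $C^{k+1}$, and the inequality follows from (2), (M) and the inequality for $n+1$.

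Consequently the *label*

$$\ell(z,n)=\inf\{k\colon (z,n)\in C^k\}\in\{1,2,\dots,\infty\}$$

is nondecreasing in $n$.

**(b)** Write $\ell_i=\ell(Z_i,i)$. We call $i\in\{0,\dots,n\}$ an *$n$-record* if $\ell_j<\ell_i$ for all $j$ with $i<j\le n$. In particular, $n$ itself is an $n$-record. Let $R_n$ be the number of $n$-records. We claim that

$$v(z,0)-v_k(z,0)\le\sum_{n<N}\mathrm E_z\bigl[b^+(Z_n,n);\,R_n>k\bigr].\tag{7}$$

Repeated use of (3) and (5) gives

$$d_r\le G_r\,I(J^r)T\,G_{r-1}\,I(J^{r-1})T\cdots I(J^2)T\,G_1b^+ .$$

At $(z,0)$, the right-hand side is the sum over $0\le n_r<\dots<n_1<N$ of the expectation of $b^+(Z_{n_1},n_1)$ on the event

$$\ell_{n_j}=j\quad\text{and}\quad \ell_i\le j\ \text{ for }n_{j+1}<i\le n_j,\qquad j=1,\dots,r,$$

where $n_{r+1}=-1$. On this event the $n_1$-records are exactly $n_r,\dots,n_1$. For fixed $n_1$, the events belonging to different choices of $r,n_r,\dots,n_2$ are therefore disjoint, and each implies $R_{n_1}=r$. Summation over $r>k$ proves (7).

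**(c)** In this part and the next, $\ell$ may be any measurable function which is nondecreasing in time. Let $0<\beta<1$. For measurable $f\ge0$ on $S\times\{0,\dots,N-1\}$, define $|||f|||^2=\sum_{t<N}\|f(\cdot,t)\|^2$ and

$$Wf(z,t)=\sum_{j=0}^{N-1-t}\beta^j\,\mathrm E_z\bigl[f(Z_j,t+j);\ \ell(Z_a,t+a)<\ell(z,t)\text{ for }1\le a\le j\bigr].$$

We shall prove that

$$|||Wf|||\le(1-\beta)^{-1/2}\,|||f|||.\tag{8}$$

The square $Wf(z,t)^2$ is a sum of expectations over two independent paths starting in $z$, of lengths $i$ and $j$, say. Integrate with respect to $m(dz)$, reverse the first path, and join it to the second. The result is a path $y=(y_0,\dots,y_r)$ with $r=i+j$ and $y_i=z$. By reversibility it is distributed according to

$$\mu_r(dy)=m(dy_0)Q(y_0,dy_1)\cdots Q(y_{r-1},dy_r),$$

which does not depend on $i$.

Call a pair $(i,t)$ a *peak* of $y$ if $0\le i\le r$, $t\ge0$, both $t+i$ and $t+r-i$ are less than $N$, and

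$$\ell(y_a,\,t+|a-i|)<\ell(y_i,t)\qquad\text{for all }a\ne i.\tag{9}$$

With this terminology,

$$|||Wf|||^2=\sum_{r\ge0}\beta^r\int\sum_{(i,t)\text{ peak of }y}f(y_0,t+i)\,f(y_r,t+r-i)\,\mu_r(dy).\tag{10}$$

*Different peaks of the same path have different values of $t+i$.* Indeed, let $(i,t)$ and $(i',t')$ be peaks with $t+i=t'+i'$ and $\Delta=i'-i>0$, so that $t'=t-\Delta$. Apply (9) to the first peak with $a=i'$, and to the second with $a=i$. This gives

$$\ell(y_{i'},t+\Delta)<\ell(y_i,t)<\ell(y_{i'},t-\Delta),$$

which contradicts the monotonicity of $\ell$. The same argument for the reversed path shows that different peaks have different values of $t+r-i$.

Thus the peaks form a matching between times at $y_0$ and times at $y_r$. By the Cauchy–Schwarz inequality, the inner sum in (10) is at most $\bar f(y_0)\bar f(y_r)$, where $\bar f(z)=(\sum_tf(z,t)^2)^{1/2}$. Hence

$$|||Wf|||^2\le\sum_{r\ge0}\beta^r\langle\bar f,Q^r\bar f\rangle\le\frac{\|\bar f\|^2}{1-\beta}=\frac{|||f|||^2}{1-\beta},$$

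and (8) is proved.

**(d)** Let $f\ge0$ satisfy $\|f(\cdot,n)\|\le M$ for all $n<N$. We show that

$$\Bigl\|\sum_{n<N}\mathrm E_{\,\cdot}\bigl[f(Z_n,n);\,R_n>k\bigr]\Bigr\|\le5NM\,e^{-k^2/4N}.\tag{11}$$

Put $f_\beta(z,n)=\beta^{-n}f(z,n)$. For every integer $p\ge0$,

$$\sum_{n<N}\mathrm E_z\Bigl[f(Z_n,n)\binom{R_n+p-1}{p}\Bigr]=\sum_{t<N}\beta^t\,Q^t\bigl[(W^pf_\beta)(\cdot,t)\bigr](z).\tag{12}$$

This is clear for $p=0$. For $p\ge1$, expand the right-hand side. The powers of $\beta$ cancel, and we obtain a sum over $0\le i_1\le\dots\le i_p\le i_{p+1}=n<N$ subject to the conditions

$$\ell_j<\ell_{i_a}\quad\text{for }i_a<j\le i_{a+1},\qquad a=1,\dots,p.$$

By backward induction on $a$, these conditions hold if and only if $i_1,\dots,i_p$ are all $n$-records. The binomial coefficient counts the nondecreasing $p$-tuples of $n$-records, so (12) follows.

Write $\beta=1-\theta^2$ with $0<\theta<1$. We have $|||f_\beta|||\le M\beta^{-N}(1-\beta^2)^{-1/2}$. By (8) and the Cauchy–Schwarz inequality in $t$, the $L^2(m)$-norm of (12) is at most

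$$M\beta^{-N}(1-\beta^2)^{-1}\theta^{-p}.$$

Multiply by $x^p$, where $0<x<\theta$, and sum over $p$, using $\sum_p\binom{R+p-1}{p}x^p=(1-x)^{-R}$. It follows that the left-hand side of (11) is at most

$$M\,(1-x)^{k+1}\,\frac{(1-\theta^2)^{-N}}{\theta^2(2-\theta^2)}\cdot\frac{\theta}{\theta-x}.\tag{13}$$

If $k\ge N$, then (11) is trivial because $R_n\le N$. If $k^2\le2N$, it follows from the obvious bound $NM$, since $5e^{-1/2}>1$. In the remaining case choose

$$\theta=\frac{k}{2N}<\frac12,\qquad x=\theta-\frac{1-\theta}{k}>0 .$$

Then $1-x=(1-\theta)(1+1/k)$, and (13) equals

$$M\Bigl(1+\frac1k\Bigr)^{k+1}\frac{2N}{2-\theta^2}\,(1-\theta)^k(1-\theta^2)^{-N}.$$

Here $(1+1/k)^{k+1}\le4$ and $2-\theta^2\ge7/4$. Moreover,

$$k\log(1-\theta)-N\log(1-\theta^2)\le-2N\theta\Bigl(\theta+\frac{\theta^2}2\Bigr)+N(\theta^2+\theta^3)=-\frac{k^2}{4N}.$$

As $32/7<5$, this proves (11).

By (M), $b^+(\cdot,n)\le b^+(\cdot,0)$. The theorem therefore follows from (7) and (11). ∎

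**Remark 1.** From $u\le b^++Tu$ we see that $N\|b^+(\cdot,0)\|$ is an a priori bound for the initial error $\|v(\cdot,0)-g(\cdot,0)\|$. The error falls below $\varepsilon$ times this bound as soon as

$$k\ge2\sqrt{N\log(5/\varepsilon)}.$$

**Remark 2.** Restricted to the times $n,\dots,N$, FII is the same algorithm applied to a problem with horizon $N-n$. The right-hand side of (1) increases with $N$, so it bounds the error at every starting time. If $S$ is countable and $m(z)>0$, division by $\sqrt{m(z)}$ gives a bound at the point $z$.

The estimate (7) concerns paths, and (11) holds for any monotone labels. We may therefore change the law of the paths while keeping the labels fixed.

**Theorem 2.** *Assume (M). Let $Q_0$ be a sub-Markov kernel which is reversible with respect to $m$, and suppose that, for some $\chi\ge0$ and all $z$,*

$$Q(z,dy)=L(z,y)\,Q_0(z,dy),\qquad\int L(z,y)^2\,Q_0(z,dy)\le e^{\chi}.$$

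*Let $h\in L^2(m)$ be nonnegative with $\int h\,dm\le1$, and write $\mathrm P_h=\int \mathrm P_z\,h(z)\,m(dz)$. Then, for every $k\ge0$ and every $D\in\mathcal S$ with $m(D)<\infty$,*

$$\int(v-v_k)(z,0)\,h(z)\,m(dz)\le N\|b^+\|_\infty\Bigl[\sqrt5\,\|h\|^{1/2}m(D)^{1/4}\exp\Bigl(\frac{\chi N}2-\frac{k^2}{8N}\Bigr)+\max_{n<N}\mathrm P_h(Z_n\in S\setminus D)\Bigr].$$

*Proof.* Let $\ell$ be the labels produced by FII for $Q$, and let $A_n=\{Z_n\in D,\ R_n>k\}$. In view of (7) it suffices to bound $\sum_{n<N}\mathrm P_h(A_n)$.

Denote the chain with kernel $Q_0$ by a superscript $0$, and put $\Lambda_n=\prod_{i<n}L(Z_i,Z_{i+1})$. Then $\mathrm E^0_h\Lambda_n^2\le e^{\chi n}$. The Cauchy–Schwarz inequality gives

$$\sum_{n<N}\mathrm P_h(A_n)=\sum_{n<N}\mathrm E_h^0[\Lambda_n;A_n]\le\bigl(Ne^{\chi N}\bigr)^{1/2}\Bigl(\sum_{n<N}\mathrm P^0_h(A_n)\Bigr)^{1/2}.$$

Apply (11) to $Q_0$ and $f=I(D)$. It shows that the last sum is at most $5N\|h\|\,m(D)^{1/2}e^{-k^2/4N}$, as required. ∎

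Thus lack of reversibility costs at most $2N\sqrt\chi$ additional steps in this bound. For $\chi=O(1/N)$ the order $\sqrt N$ is retained.

## 3. Applications

### 3.1. Diffusion models

We consider two families of chains in a fixed dimension $d$. Their parameters do not depend on $N$.

**3.1.1. Lattice models.** Let $\Gamma=-\Gamma$ be a finite subset of $\mathbb Z^d$. Let $\bar Q$ be a Markov kernel on $\mathbb Z^d$ with steps in $\Gamma$ such that, for constants $\lambda>0$ and $K$,

$$\bar Q(z,z+e)\ge\lambda,\qquad|\bar Q(z,z+e)-\bar Q(z+e,z)|\le \frac K{\sqrt N},\qquad z\in\mathbb Z^d,\ e\in\Gamma .$$

We take any kernel $Q$ with $Q\le\bar Q$ entrywise, which allows discounting and knock-out.

These conditions hold, for large $N$, for explicit schemes of the form

$$\bar Q(z,z+e)=p_e(z/\sqrt N)+N^{-1/2}q_e(z/\sqrt N),$$

where the $p_e=p_{-e}$ are Lipschitz and bounded away from zero, and the $q_e$ are bounded. The drift need not be a gradient.

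**3.1.2. The Black–Scholes model.** Here $S=\mathbb R^d$ is the space of logarithmic prices. The increments are normal with mean $\mu/N$ and covariance matrix $\Sigma/N$, where $\Sigma$ is nonsingular. The kernel is multiplied by a discount factor $\alpha\le1$.

**Corollary 1.** *In either model there is a constant $C$, depending only on $(d,\Gamma,\lambda,K)$ or on $(d,\mu,\Sigma)$, such that every bounded pay-off satisfying (M) obeys*

$$\sup_z\,(v-v_k)(z,0)\le C\,N^{1+d/4}\,\|g\|_\infty\,e^{-k^2/8N}.$$

*In particular, for $0<\varepsilon\le\frac12$, uniform accuracy $\varepsilon\|g\|_\infty$ at time $0$ is reached after $O(\sqrt{N\log(N/\varepsilon)})$ steps.*

*Proof.* We have $\|b^+\|_\infty\le2\|g\|_\infty$, and we may assume that $1\le k<N$.

In the lattice model, put

$$w(z,y)=\tfrac12\bigl(\bar Q(z,y)+\bar Q(y,z)\bigr),\qquad m(z)=\sum_yw(z,y),\qquad Q_0(z,y)=\frac{w(z,y)}{m(z)}.$$

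Then $Q_0$ is a Markov kernel, reversible with respect to $m$. We have $\frac12\le m(z)\le|\Gamma|$ and $|m(z)-1|\le|\Gamma|K/(2\sqrt N)$. For $y-z\in\Gamma$, it follows that $Q_0(z,y)\ge\lambda/|\Gamma|$ and $|\bar Q(z,y)-Q_0(z,y)|\le|\Gamma|K/\sqrt N$. Summing over these $y$,

$$\sum_y\frac{Q(z,y)^2}{Q_0(z,y)}\le1+\sum_y\frac{(\bar Q(z,y)-Q_0(z,y))^2}{Q_0(z,y)}\le1+\frac{|\Gamma|^4K^2}{\lambda N}.$$

So $\chi N$ is bounded. Apply Theorem 2 with $h=I(\{z\})/m(z)$, and with $D$ the set of the $O(N^d)$ points within reach of $z$ in at most $N$ steps.

In the Black–Scholes model, let $Q_0$ be the centred normal kernel with covariance $\Sigma/N$, and let $m$ be Lebesgue measure. We may take $\chi=\mu^{\top}\Sigma^{-1}\mu/N$. Let $h$ be the density of $Q(z,\cdot)$, so that $\|h\|=O(N^{d/4})$. By (6),

$$(v-v_k)(z,0)\le\int(v-v_{k-1})(y,1)\,h(y)\,dy .$$

Let $D$ be the ball with centre $z$ and radius $r\sqrt N$. For a sufficiently large constant $r$, we have $\mathrm P_z(Z_n\in S\setminus D)=O(e^{-N})$ uniformly in $n\le N$. Also $m(D)=O(N^{d/2})$. Apply Theorem 2 to the problem starting at time $1$, and note that $(k-1)^2/8N\ge k^2/8N-1/4$. ∎

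### 3.2. Termination

For a finite state space, FII usually finds the exact stopping set $F=\{v=g\}$ within the same order of steps. We make this precise for linear costs.

**Corollary 2.** *Let $S$ be finite, and let $Q$ be a Markov kernel which is reversible with respect to a probability $m$ with $m_*=\min_zm(z)>0$. Let $g(z,n)=f(z)-cn$, where $0\le f\le1$. Then the set of costs $c\ge0$ for which $B^k\ne F$ has Lebesgue measure at most*

$$5N^2m_*^{-3/2}\,e^{-k^2/4N}.$$

*Proof.* Here $b=Qf-f-c\le1$. By Theorem 1 and Remark 2,

$$u-u_k\le\delta:=5Nm_*^{-1/2}e^{-k^2/4N}$$

at every point. If $B^k\ne F$, then (4) shows that some $(z,n)$ with $n<N$ has $u_k(z,n)=0<u(z,n)$. At this point $0<b+Tu\le\delta$.

Since $u$ is nonincreasing in $c$, the quantity $(b+Tu)(z,n)$ decreases by at least $\Delta$ when $c$ increases by $\Delta$. For each $(z,n)$, the exceptional costs therefore lie in an interval of length $\delta$. There are $N|S|\le N/m_*$ such points. ∎

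If $c$ is uniformly distributed on $[0,1]$, the expected number of steps until termination is consequently $O(\sqrt{N\log(2N/m_*)})$.

### 3.3. The Monte Carlo algorithm

When $Tv_k$ is estimated by simulation, the computed sets need not be monotone in time. The bounds survive nevertheless, by comparison with an exact iteration.

**Corollary 3.** *Let $\eta\ge0$. Let $\tilde B^0,\tilde B^1,\dots$ be measurable sets containing $S\times\{N\}$, and let $\tilde v_k$ be the expected pay-off of stopping at the first entrance into $\tilde B^k$. Suppose that, for every $k$, we have $\tilde v_k\ge g$, and that $\tilde B^{k+1}$ contains no point with $n<N$ and $T\tilde v_k>g+\eta$. Then Theorems 1 and 2 hold, under their respective assumptions, with $(v-\tilde v_k-N\eta)^+$ in place of $v-v_k$.*

*Proof.* By (2), the functions $u$ and $u_k$ depend on the pay-off only through $b$, and every bounded measurable $b$ arises from some pay-off. Let $u'$ and $u_k'$ belong to $b'=b-\eta$. This function satisfies (M), and $(b')^+\le b^+$.

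We show by induction that $\tilde u_k:=\tilde v_k-g\ge u'_k$, the case $k=0$ being part of the assumptions. On the set $\{b'+Tu_k'>0\}$ we have $b+T\tilde u_k>\eta$. Its points therefore lie outside $\tilde B^{k+1}$, and satisfy

$$\tilde u_{k+1}=b+T\tilde u_{k+1},\qquad u'_{k+1}=b'+Tu'_{k+1}.$$

At all other points $\tilde u_{k+1}\ge0=u'_{k+1}$. Backward induction on $n$ gives $\tilde u_{k+1}\ge u'_{k+1}$.

Finally, $u-u'\le N\eta$, so $v-\tilde v_k-N\eta\le u'-u_k'$. Apply the theorems to $b'$. ∎

Suppose, for instance, that we start from $\tilde B^0=B^0$ and remove a point when its estimate of $T\tilde v_k-g$ exceeds $\eta/2$. If all estimates are accurate to within $\eta/2$, then every point with $T\tilde v_k-g>\eta$ is removed. Moreover, only points with $T\tilde v_k>g$ are removed, so the values increase, as in part (a). Hence Corollary 3 applies.

With $\eta=0$, the corollary also covers variants which look several steps ahead, provided their values increase. For countable $S$ this property is established by Christensen *et al.* (2021, Theorem 2.2).

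### 3.4. Example

Irle (2006, Section 3.3) carried out FII explicitly for the perpetual put in the Cox–Ross–Rubinstein model. We turn to the put with $N$ periods. The price moves on a geometric grid with ratio $a>1$, and

$$Q(z,az)=\alpha p,\qquad Q(z,z/a)=\alpha(1-p),\qquad g(z,n)=(\gamma-z)^+ .$$

We assume that $0<p<1$, $\alpha\le1$ and $\alpha(pa+(1-p)/a)=1$. The chain is reversible with respect to the measure given by $m(az)/m(z)=p/(1-p)$.

We have $b=-(1-\alpha)\gamma$ for $z\le\gamma/a$, and $b=0$ for $z\ge\gamma a$. So $b^+$ is supported by at most two grid points, where it is at most $\gamma(1-a^{-2})$.

Take the usual scaling $a=e^{\sigma/\sqrt N}$ and $\alpha=e^{-r/N}$, and let the grid pass through a fixed initial price $z$. Then $p=\frac12+O(N^{-1/2})$. The two points lie $O(\sqrt N)$ steps from $z$, so their masses are $O(m(z))$. Theorem 1 gives

$$v(z,0)-v_k(z,0)=O\bigl(\sqrt N\,e^{-k^2/4N}\bigr).$$

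Conversely, (4) shows by induction that $v_k(y,n)=0$ whenever $y\ge\gamma a^k$. For an initial price $z>\gamma$, FII therefore returns the value $0$ as long as $k\le\sigma^{-1}\sqrt N\log(z/\gamma)$. The true value is at least the European price, which has a positive limit. The number of steps needed for accuracy $1/N$ thus lies between constant multiples of $\sqrt N$ and $\sqrt{N\log N}$.

## 4. Lower bounds

### 4.1. Examples

In the first two examples, $S=\mathbb Z$ and $g(z,n)=I(z\le0)$. The chain steps down with probability $(1+\delta)/2$ and up with probability $(1-\delta)/2$, where $0\le\delta\le1$. As in Section 3.4, $v_k(z,n)=0$ for $z>k$. Hence

$$(v-v_k)(k+1,0)\ge \mathrm P_0(Z_N\le-k-1).\tag{14}$$

**Example 1.** Let $\delta=0$, and let $m$ be counting measure. Then $\|b^+(\cdot,0)\|=\frac12$. If $k/\sqrt N\to\infty$ and $k/N\to0$, the probability in (14) is

$$\exp\Bigl(-(1+o(1))\frac{k^2}{2N}\Bigr).$$

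So the constant $\frac14$ in the exponent of (1) cannot be replaced by any number greater than $\frac12$. If $\log(1/\varepsilon)$ is large compared with $\log N$ and small compared with $N$, the step count in Remark 1 is asymptotically within a factor $\sqrt2$ of the best possible.

**Example 2.** Let $\delta>0$, and let $Q_0$ be the symmetric walk. Then $e^\chi=1+\delta^2$. A binomial median differs from the mean by less than one, so the probability in (14) is at least $\frac12$ whenever $k+3\le\delta N$. The additional steps of order $N\sqrt\chi$ in Theorem 2 are therefore needed.

For $\delta=1$, counting measure is invariant and $\|b^+(\cdot,0)\|=1$, but the error in (14) equals $1$ for every $k<N$. Thus reversibility cannot be replaced by invariance in Theorem 1.

**Example 3.** Let $S$ consist of one point, with no killing, so that the chain is reversible. Let $g=0$ at the times $n<N$ and $g=1$ at time $N$. Then (M) fails for $N\ge2$, and only at the last step. FII removes the dates $N-1,N-2,\dots$ one at a time, and the error at time $0$ equals $1$ for all $k<N$. Condition (M) cannot be omitted.

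### 4.2. Discussion

The results count improvement steps, that is, policy evaluations or levels of nested conditional expectation. They do not say that FII uses fewer arithmetic operations than backward induction on a finite grid, nor that a fully nested simulation is cheap. They show that, under (M) and for reversible or nearly reversible chains, the $N$ successive stages of backward induction can be replaced by about $\sqrt N$ forward evaluations of stopping rules.

We have not determined the best constant in the exponent of (1), which lies between $\frac14$ and $\frac12$. Part (b) of the proof produces paths whose record labels are consecutive integers, whereas parts (c) and (d) count all records. Closing the gap would presumably require using this additional information.
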